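\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\crit}{\mathrm{crit}}
\begin{document}
\title[Kernel Selection in Nonparametric Regression: a Short Proof]{Kernel Selection in Nonparametric Regression: a Short Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonparametric estimators ; PCO method ; Oracle inequality ; Decoupling.}

\begin{abstract}
In the regression model $Y = b(X)+\sigma(X)\varepsilon$, Halconruy and Marie (2020) proved an oracle inequality for a kernel selected by the PCO method. This paper gives a short, self-contained proof of their theorem, which needs no concentration inequality for U-statistics, no truncation and no comparison between losses and risks. An average over the splits of the sample yields an oracle inequality valid for every realization of the data, and a single Laplace transform bound controls its remainder. The proof also removes one of the two assumptions on the kernels and replaces $\log(n)^5/n$ by $\log(n)^4/n$.
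\end{abstract}
\maketitle
\tableofcontents
\noindent
\textbf{MSC2010:} 62G05 ; 62G08.

\section{Introduction}\label{section_introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. random variables in $\mathbb R^d\times\mathbb R$ such that $X_1$ has a density $f$, and let $\ell:\mathbb R\rightarrow\mathbb R$ be a Borel function. Each symmetric Borel map $K:\mathbb R^d\times\mathbb R^d\rightarrow\mathbb R$ defines an estimator
\begin{displaymath}
\widehat s_K(x) :=\frac 1n\sum_{i = 1}^{n}K(X_i,x)\ell(Y_i)
\quad\textrm{of}\quad
s(x) :=\E(\ell(Y_1)|X_1 = x)f(x).
\end{displaymath}
The choice $\ell = 1$ gives the density estimators of Lerasle et al. \cite{LMRB16}. When $Y_i = b(X_i)+\sigma(X_i)\varepsilon_i$, with $\varepsilon_i$ centered, of variance $1$ and independent of $X_i$, two other choices are of interest:
\begin{itemize}
 \item For $\ell(y) = y$, the target is $s = bf$. Depending on $K$, $\widehat s_K$ is a projection estimator or the numerator of the Nadaraya-Watson estimator.
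 \item For $\ell(y) = y^2$ and $b = 0$, the target is $s =\sigma^2f$.
\end{itemize}

The PCO (Penalized Comparison to Overfitting) method is due to Lacour, Massart and Rivoirard \cite{LMR17}, who used it to select the bandwidth of a density estimator. Comte and Marie \cite{CM21} adapted it to regression with unbounded outputs. Halconruy and Marie \cite{HM20} then treated general sets $\Kn$ of kernels. Their main result (\cite{HM20}, Theorem 3.2) says that the selected kernel $\widehat K$ satisfies
\begin{equation}\label{HM_inequality}
\E(\|\widehat s_{\widehat K} - s\|_2^2)\leqslant
(1+\vartheta)\min_{K\in\Kn}\E(\|\widehat s_K - s\|_2^2)
+\frac{\mathfrak c}{\vartheta}\left(\|\E(\widehat s_{K_0}) - s\|_2^2+\frac{\log(n)^5}{n}\right)
\end{equation}
for every $\vartheta\in]0,1[$, where $K_0$ is the overfitting kernel.

The proofs in \cite{LMRB16,LMR17,CM21,HM20}, and more recently in Marie and Sacko \cite{MS25}, rest on the exponential inequality for degenerate U-statistics of Gin\'e, Lata{\l}a and Zinn \cite{GLZ00} and Houdr\'e and Reynaud-Bouret \cite{HRB03}. In \cite{HM20}, the four parameters of this inequality are estimated, two other terms are handled by Bernstein's inequality, and each of these three bounds needs a truncation of $\ell(Y_i)$. The resulting errors involve the risk of $\widehat s_K$, so a further theorem is needed to compare risks and losses uniformly in $K$. For density estimation on nested wavelet spaces, Hoang et al. \cite{HNN25} reduce PCO to penalized least squares. Their result concerns a larger penalty and does not give the leading constant $1+\vartheta$.

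The present paper derives (\ref{HM_inequality}) from the inequalities of Cauchy-Schwarz, H\"older and Jensen, as follows. The U-statistic in the PCO criterion is an average, over the splits of the sample, of inner products $\langle A,B\rangle_2$ of two independent sums. Given $A$, the variable $\langle A/\|A\|_2,B\rangle_2$ is a sum of independent real random variables, and it is small. It remains to bound the average of $\|A\|_2^2$. This average equals twice the loss minus a U-statistic of the same kind, so it satisfies a quadratic inequality. Solving it bounds the U-statistic directly in terms of the loss, and the variance of $\widehat s_K$ never appears.

The ingredients are classical. The average over splits is the usual first step of decoupling (see Bourgain and Tzafriri \cite{BT87}, de la Pe\~na and Gin\'e \cite{DG99}, and the proof of the Hanson-Wright inequality by Rudelson and Vershynin \cite{RV13}). Links between penalized criteria and averages of hold-out criteria can be found in Arlot and Lerasle \cite{AL16}, Lemma 1. Lemma \ref{lemma_Delta} below adapts the standard Laplace transform arguments for sums and maxima (see Boucheron et al. \cite{BLM13}, Chapter 2). The step which I have not found in earlier work is the bound in terms of the loss (Lemma \ref{lemma_U}), together with the pathwise oracle inequality it yields.

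Section \ref{section_risk_bound} gives the assumption, two examples and, as a by-product, the uniform risk bound of \cite{HM20}. Section \ref{section_kernel_selection} states the oracle inequality. Its whole proof is in Subsections \ref{subsection_preliminary} and \ref{subsection_main_proof}.

\section{Risk bound}\label{section_risk_bound}
From now on, $n\geqslant 2$, $s\in\mathbb L^2(\mathbb R^d)$, and there exists $\alpha > 0$ such that
\begin{displaymath}
M :=\E(\exp(\alpha|\ell(Y_1)|)) <\infty.
\end{displaymath}
The kernels form a nonempty set $\Kn$ of at most $n$ symmetric Borel maps from $\mathbb R^d\times\mathbb R^d$ into $\mathbb R$.

\begin{assumption}\label{assumption_K}
For some constant $\mathfrak m > 0$ independent of $n$, every $K\in\Kn$ satisfies:
\begin{enumerate}
 \item $\|K(x',.)\|_2^2\leqslant\mathfrak mn$ for every $x'\in\mathbb R^d$.
 \item $\E(\langle K(X_1,.),\psi\rangle_2^2)\leqslant\mathfrak m\|\psi\|_2^2$ for every $\psi\in\mathbb L^2(\mathbb R^d)$.
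\end{enumerate}
\end{assumption}

\noindent
\textbf{Notation.} For $K\in\Kn$ and $i\in\{1,\dots,n\}$,
\begin{displaymath}
Z_{K,i} := K(X_i,.)\ell(Y_i),\quad
s_K :=\E(Z_{K,1}) =\E(\widehat s_K)
\quad\textrm{and}\quad
\overline s_K :=\E(\|Z_{K,1}\|_2^2).
\end{displaymath}
The constants denoted by $\mathfrak c$, with a subscript, depend only on $\mathfrak m$, $\alpha$, $M$ and $\|s\|_2$.

\begin{remark}\label{remark_assumptions}
These two conditions are items (1) and (4) of \cite{HM20}, Assumption 2.1. The oracle inequality of \cite{HM20} also requires their Assumption 3.1, namely that
\begin{displaymath}
\E\left(\sup_{K,L\in\Kn}\langle K(X_1,.),s_L\rangle_2^2\right)
\end{displaymath}
is bounded uniformly in $n$. That assumption is not used here.
\end{remark}

\noindent
The next proposition recalls the two examples of \cite{HM20}. No nesting condition is needed for the second one.

\begin{proposition}\label{examples}
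If $f$ is bounded, then Assumption \ref{assumption_K} holds in both of the following cases:
\begin{enumerate}
 \item For a fixed even function $k\in\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$, every $K\in\Kn$ has the form
 \begin{displaymath}
 K(x',x) =\prod_{q = 1}^{d}\frac{1}{h_q}k\left(\frac{x_q' - x_q}{h_q}\right)
 \textrm{ with }h_1,\dots,h_d > 0\textrm{ and }nh_1\cdots h_d\geqslant 1.
 \end{displaymath}
 \item For a fixed $\mathfrak m_0 > 0$, every $K\in\Kn$ has the form
 \begin{displaymath}
 K(x',x) =\sum_jw_j\varphi_j(x')\varphi_j(x)
 \textrm{ with }\sup_{x\in\mathbb R^d}\sum_j\varphi_j(x)^2\leqslant\mathfrak m_0n,
 \end{displaymath}
 where the weights $w_j\in[0,1]$ and the finite orthonormal family $(\varphi_j)$ of $\mathbb L^2(\mathbb R^d)$ may depend on $K$.
\end{enumerate}
\end{proposition}

\noindent
The following risk bound contains both inequalities of \cite{HM20}, Theorem 2.8. It is included for completeness and plays no part in the proof of the oracle inequality.

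\begin{proposition}\label{risk_bound}
Set $\mathfrak r_K :=\|s_K - s\|_2^2+\overline s_K/n$. Under Assumption \ref{assumption_K}, for every $\theta\in]0,1[$,
\begin{displaymath}
\E\left(\max_{K\in\Kn}\left\{\left|\|\widehat s_K - s\|_2^2 -\mathfrak r_K\right| -\theta\mathfrak r_K\right\}\right)
\leqslant\mathfrak c_{\ref{risk_bound}}\frac{\log(n)^4}{\theta n}.
\end{displaymath}
\end{proposition}

\section{Kernel selection}\label{section_kernel_selection}
Fix a deterministic $K_0\in\Kn$. In \cite{HM20}, $K_0$ maximizes $\sup_x|K(x,x)|$, but any choice is allowed here. The PCO method selects a (measurable) minimizer $\widehat K$, over $\Kn$, of
\begin{displaymath}
\crit(K) :=\|\widehat s_K -\widehat s_{K_0}\|_2^2+\pen(K),
\end{displaymath}
where
\begin{displaymath}
\pen(K) :=\frac{2}{n^2}\sum_{i = 1}^{n}\langle K(.,X_i),K_0(.,X_i)\rangle_2\ell(Y_i)^2
=\frac{2}{n^2}\sum_{i = 1}^{n}\langle Z_{K,i},Z_{K_0,i}\rangle_2.
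\end{displaymath}

\begin{theorem}\label{oracle_inequality}
Under Assumption \ref{assumption_K}, for every $\vartheta\in]0,1[$,
\begin{displaymath}
\E(\|\widehat s_{\widehat K} - s\|_2^2)\leqslant
(1+\vartheta)\E\left(\min_{K\in\Kn}\|\widehat s_K - s\|_2^2\right)
+\frac{\mathfrak c_{\ref{oracle_inequality}}}{\vartheta}\left(\|s_{K_0} - s\|_2^2+\frac{\log(n)^4}{n}\right).
\end{displaymath}
\end{theorem}

\begin{remark}
Theorem \ref{oracle_inequality} contains \cite{HM20}, Theorem 3.2. Indeed, its hypotheses are weaker (Remark \ref{remark_assumptions}), the expectation of a minimum is at most the minimum of the expectations, and $\log(n)^4\leqslant\log(n)^5/\log(2)$. For $n = 1$ there is only one kernel, and (\ref{HM_inequality}) is trivial.
\end{remark}

\begin{remark}
In the examples of \cite{HM20}, Assumption 3.1 is checked by requiring $s$ to be bounded (convolution kernels, histograms) or of class $C^2$ (trigonometric basis). By Proposition \ref{examples}, these requirements can be dropped.
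\end{remark}

\appendix

\section{Details on kernels sets: proof of Proposition \ref{examples}}
In the first case, $\|K(x',.)\|_2^2 =\|k\|_2^{2d}/(h_1\cdots h_d)\leqslant\|k\|_2^{2d}n$. In the second, $\|K(x',.)\|_2^2 =\sum_jw_j^2\varphi_j(x')^2\leqslant\mathfrak m_0n$. Next, with $\Pi_K\psi(x') :=\langle K(x',.),\psi\rangle_2$,
\begin{displaymath}
\E(\langle K(X_1,.),\psi\rangle_2^2)\leqslant\|f\|_{\infty}\|\Pi_K\psi\|_2^2.
\end{displaymath}
The operator norm of $\Pi_K$ is at most $\|k\|_1^d$ in the first case (Young's inequality), and at most $1$ in the second (Bessel's inequality).\qed

\section{Proofs of risk bounds}

\subsection{Preliminary results}\label{subsection_preliminary}
For $K,L\in\Kn$, set $R_K :=\|\widehat s_K - s\|_2$, $\beta_K := s_K - s$, and
\begin{displaymath}
a_{K,i} :=\frac{Z_{K,i} - s}{n},\quad
\overline a_{K,i} :=\frac{Z_{K,i} - s_K}{n},\quad
U_{K,L} :=\sum_{i\not= j}\langle a_{K,i},\overline a_{L,j}\rangle_2.
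\end{displaymath}
Thus $\sum_ia_{K,i} =\widehat s_K - s$, the $\overline a_{K,i}$ are centered, and $a_{K,i} =\overline a_{K,i}+\beta_K/n$.

Let $\eta$ be uniform on $\{-1,1\}^n$ and independent of the sample, and let $\E_{\eta}$ be the average over $\eta$ with the sample fixed. Consider
\begin{displaymath}
A_K :=\sum_{i = 1}^{n}(1+\eta_i)a_{K,i}
\quad\textrm{and}\quad
B_L :=\sum_{j = 1}^{n}(1 -\eta_j)\overline a_{L,j}.
\end{displaymath}
For each value of $\eta$, these two sums involve disjoint parts of the sample. Finally, with the convention $0/0 = 0$, set
\begin{displaymath}
\Gamma :=\max_{K,L\in\Kn}\ \max_{\psi\in\{A_K,\beta_K\}}\frac{|\langle\psi,B_L\rangle_2|}{\|\psi\|_2}
\quad\textrm{and}\quad
\Delta :=\E_{\eta}(\Gamma^2)^{1/2}.
\end{displaymath}
The first lemma is the only probabilistic estimate behind Theorem \ref{oracle_inequality}. The second holds for every realization of the sample.

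\begin{lemma}\label{lemma_Delta}
Set $p := 1+\log(nM)$ and $\tau :=(2p/\alpha)\sqrt{\mathfrak m/n}$. Under Assumption \ref{assumption_K},
\begin{displaymath}
\E(\Delta^2)\leqslant 4\tau^2\log(8n)^2\leqslant\mathfrak c_{\ref{lemma_Delta}}\frac{\log(n)^4}{n}.
\end{displaymath}
\end{lemma}

\begin{lemma}\label{lemma_U}
For every $K,L\in\Kn$,
\begin{displaymath}
|U_{K,L}|\leqslant 2\Delta(R_K+\Delta).
\end{displaymath}
\end{lemma}

\subsubsection{Proof of Lemma \ref{lemma_Delta}}
Fix $L\in\Kn$ and a deterministic $u\in\mathbb L^2(\mathbb R^d)$ with $\|u\|_2\leqslant 1$. Set
\begin{displaymath}
g_j :=\frac{\langle L(X_j,.),u\rangle_2}{\sqrt{\mathfrak mn}}
\quad\textrm{and}\quad
t_j :=\frac{\alpha\ell(Y_j)}{p},
\end{displaymath}
so that
\begin{equation}\label{linear_sum}
\frac{\langle u,B_L\rangle_2}{\tau} =\sum_{j :\,\eta_j = -1}(t_jg_j -\E(t_jg_j)).
\end{equation}
By Assumption \ref{assumption_K}, $|g_j|\leqslant 1$ and $\E(g_j^2)\leqslant 1/n$. Use successively $\log(x)\leqslant x - 1$, the exponential series and H\"older's inequality, the last two together with $|g_j|\leqslant 1$:
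\begin{align*}
\log\E(e^{\pm(t_jg_j -\E(t_jg_j))})
&\leqslant\E(e^{\pm t_jg_j} - 1\mp t_jg_j)
\leqslant\E(g_j^2e^{|t_j|})\\
&\leqslant\E(g_j^2)^{1 - 1/p}M^{1/p}
\leqslant\frac{(nM)^{1/p}}{n}\leqslant\frac en.
\end{align*}
Now condition on $\eta$ and on the observations $(X_i,Y_i)$ such that $\eta_i = 1$. This fixes every $A_K$, while the other observations remain independent with their original distribution. So, for $\psi\in\{A_K,\beta_K\}$, one may take $u =\psi/\|\psi\|_2$. Since the sum (\ref{linear_sum}) has at most $n$ terms, the conditional expectation of $\cosh(\langle u,B_L\rangle_2/\tau)$ is at most $e^e\leqslant 16$. The maximum defining $\Gamma$ has at most $2n^2$ terms, and therefore
\begin{equation}\label{cosh_bound}
\E(\cosh(\Gamma/\tau))\leqslant 32n^2.
\end{equation}
The map $x\mapsto\cosh(\sqrt x) =\sum_{k\geqslant 0}x^k/(2k)!$ is convex on $\mathbb R_+$, and $\E(\Delta^2) =\E(\Gamma^2)$. By Jensen's inequality,
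\begin{displaymath}
\exp(\E(\Delta^2)^{1/2}/\tau)\leqslant 2\cosh(\E(\Gamma^2)^{1/2}/\tau)\leqslant(8n)^2.
\end{displaymath}
Taking logarithms gives the result.\qed

\subsubsection{Proof of Lemma \ref{lemma_U}}
Set $S_K :=\E_{\eta}(\|A_K\|_2^2)^{1/2}$. Since $\E_{\eta}((1+\eta_i)(1 -\eta_j)) =\mathbf 1_{i\not= j}$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{decoupling}
|U_{K,L}| = |\E_{\eta}(\langle A_K,B_L\rangle_2)|\leqslant\E_{\eta}(\Gamma\|A_K\|_2)\leqslant\Delta S_K.
\end{equation}
Likewise, since $\E_{\eta}(B_K) =\widehat s_K - s_K$,
\begin{equation}\label{bias_direction}
|\langle\widehat s_K - s_K,\beta_K\rangle_2|\leqslant\Delta\|\beta_K\|_2,
\end{equation}
and then $\langle\widehat s_K - s,\beta_K\rangle_2\geqslant\|\beta_K\|_2^2 -\Delta\|\beta_K\|_2\geqslant -\Delta^2/4$. Together with (\ref{decoupling}) for $L = K$, this yields
\begin{equation}\label{off_diagonal}
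\sum_{i\not= j}\langle a_{K,i},a_{K,j}\rangle_2
= U_{K,K}+\left(1 -\frac 1n\right)\langle\widehat s_K - s,\beta_K\rangle_2
\geqslant -\Delta S_K -\frac{\Delta^2}{4}.
\end{equation}
Since $\E_{\eta}((1+\eta_i)(1+\eta_j)) = 2 -\mathbf 1_{i\not= j}$, it follows that
\begin{displaymath}
S_K^2 = 2R_K^2 -\sum_{i\not= j}\langle a_{K,i},a_{K,j}\rangle_2
\leqslant 2R_K^2+\Delta S_K+\frac{\Delta^2}{4}
\leqslant 2R_K^2+\frac{S_K^2}{2}+\frac{3\Delta^2}{4}.
\end{displaymath}
Hence $S_K\leqslant 2(R_K+\Delta)$, and (\ref{decoupling}) gives the result.\qed

\subsection{Proof of Theorem \ref{oracle_inequality}}\label{subsection_main_proof}
There are three steps, of which the first two hold for every realization of the sample.

\medskip\noindent
\textbf{Step 1.} This step compares the criterion with the loss. By definition,
\begin{align*}
\|\widehat s_K -\widehat s_{K_0}\|_2^2
&= R_K^2+R_{K_0}^2+2\langle\widehat s_K - s,s\rangle_2 -\frac 2n\sum_{i,j}\langle a_{K,i},Z_{K_0,j}\rangle_2,\\
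\pen(K) &=\frac 2n\langle s,\widehat s_{K_0}\rangle_2+\frac 2n\sum_i\langle a_{K,i},Z_{K_0,i}\rangle_2.
\end{align*}
The diagonal terms cancel when these two lines are added. Since $Z_{K_0,j}/n =\overline a_{K_0,j}+s_{K_0}/n$,
\begin{displaymath}
\crit(K) = C+R_K^2 - 2U_{K,K_0} - 2\left\langle\widehat s_K - s,\left(1 -\frac 1n\right)\beta_{K_0} -\frac sn\right\rangle_2,
\end{displaymath}
where $C := R_{K_0}^2+2\langle s,\widehat s_{K_0}\rangle_2/n$ does not depend on $K$. By Lemma \ref{lemma_U}, for every $K\in\Kn$,
\begin{equation}\label{criterion_loss}
|\crit(K) - C - R_K^2|\leqslant 2\rho R_K+4\Delta^2
\quad\textrm{with}\quad
\rho :=\|\beta_{K_0}\|_2+\frac{\|s\|_2}{n}+2\Delta.
\end{equation}

\medskip\noindent
\textbf{Step 2.} For any $K\in\Kn$, the inequality $\crit(\widehat K)\leqslant\crit(K)$ and (\ref{criterion_loss}) give
\begin{displaymath}
(R_{\widehat K} -\rho)^2\leqslant(R_K+\rho)^2+8\Delta^2.
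\end{displaymath}
So $R_{\widehat K}\leqslant R_K+2\rho+3\Delta$, that is,
\begin{equation}\label{pathwise}
\|\widehat s_{\widehat K} - s\|_2\leqslant\min_{K\in\Kn}\|\widehat s_K - s\|_2+2\|s_{K_0} - s\|_2+\frac{2\|s\|_2}{n}+7\Delta.
\end{equation}

\medskip\noindent
\textbf{Step 3.} Square (\ref{pathwise}), use $(x+y)^2\leqslant(1+\vartheta)x^2+2y^2/\vartheta$, and take expectations:
\begin{displaymath}
\E(R_{\widehat K}^2)\leqslant(1+\vartheta)\E\left(\min_{K\in\Kn}R_K^2\right)
+\frac{6}{\vartheta}\left(4\|s_{K_0} - s\|_2^2+\frac{4\|s\|_2^2}{n^2}+49\E(\Delta^2)\right).
\end{displaymath}
Lemma \ref{lemma_Delta} completes the proof.\qed

\begin{remark}
The same argument gives a deviation bound, even when $\ell(Y_1)$ is unbounded. By Jensen's inequality for $\E_{\eta}$ and (\ref{cosh_bound}), $\E(e^{\Delta/\tau})\leqslant(8n)^2$. So, for any $\lambda > 0$, with probability at least $1 - e^{-\lambda}$, Inequality (\ref{pathwise}) holds with $\Delta$ replaced by $\tau(2\log(8n)+\lambda)$.
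\end{remark}

\subsection{Proof of Proposition \ref{risk_bound}}
Set $\delta :=\theta/3$ and $Q_K := n^{-2}\sum_i\|Z_{K,i}\|_2^2$, so that $\mathfrak r_K =\|\beta_K\|_2^2+\E(Q_K)$. Expanding $\sum_i\|a_{K,i}\|_2^2$ and using the equality in (\ref{off_diagonal}),
\begin{displaymath}
R_K^2 -\|\beta_K\|_2^2 - Q_K = U_{K,K}+\langle\widehat s_K - s_K,\beta_K\rangle_2 -\frac{\langle\widehat s_K - s,s_K+s\rangle_2+\|s\|_2^2}{n}.
\end{displaymath}
Since $\|s_K\|_2^2 =\E(\ell(Y_1)\langle K(X_1,.),s_K\rangle_2)$, the Cauchy-Schwarz inequality and Assumption \ref{assumption_K}.(2) give $\|s_K\|_2^2\leqslant\mathfrak m\E(\ell(Y_1)^2)$. Then, by Lemma \ref{lemma_U}, (\ref{bias_direction}) and $2xy\leqslant\delta x^2+y^2/\delta$,
\begin{displaymath}
|R_K^2 -\mathfrak r_K|\leqslant\delta(R_K^2+\mathfrak r_K)+G+\frac{\mathfrak c_1}{\delta}\left(\Delta^2+\frac 1n\right),
\end{displaymath}
where $G :=\max_{K\in\Kn}\{|Q_K -\E(Q_K)| -\delta\E(Q_K)\}$. Since $R_K^2+\mathfrak r_K\leqslant|R_K^2 -\mathfrak r_K|+2\mathfrak r_K$ and $2\delta/(1 -\delta)\leqslant\theta$,
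\begin{equation}\label{loss_risk}
\max_{K\in\Kn}\{|R_K^2 -\mathfrak r_K| -\theta\mathfrak r_K\}\leqslant\frac{1}{1 -\delta}\left[G+\frac{\mathfrak c_1}{\delta}\left(\Delta^2+\frac 1n\right)\right].
\end{equation}
It remains to bound $\E(G)$. Set $T := 2\log(n)/\alpha$, $\kappa :=\mathfrak mT^2/n$ and
\begin{displaymath}
Q_K' :=\frac{1}{n^2}\sum_{i = 1}^{n}\|Z_{K,i}\|_2^2\mathbf 1_{|\ell(Y_i)|\leqslant T},
\quad
H :=\frac{\mathfrak m}{n}\sum_{i = 1}^{n}\ell(Y_i)^2\mathbf 1_{|\ell(Y_i)| > T}.
\end{displaymath}
Then $0\leqslant Q_K - Q_K'\leqslant H$, and $\E(H)\leqslant\mathfrak m(M\E(\ell(Y_1)^4))^{1/2}/n$ by the inequalities of Cauchy-Schwarz and Markov. Moreover, $Q_K'$ is a sum of independent variables with values in $[0,\kappa]$. Since $e^x\leqslant 1+x+x^2$ on $[-1,1]$,
\begin{displaymath}
\E\left[\exp\left(\pm\frac{\delta}{\kappa}(Q_K' -\E(Q_K')) -\frac{\delta^2}{\kappa}\E(Q_K)\right)\right]\leqslant 1.
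\end{displaymath}
Summing over $K$ and both signs, and applying Jensen's inequality,
\begin{displaymath}
\E(G)\leqslant\frac{\kappa\log(2n)}{\delta}+2\E(H)\leqslant\mathfrak c_2\frac{\log(n)^3}{\theta n}.
\end{displaymath}
The result follows from (\ref{loss_risk}) and Lemma \ref{lemma_Delta}.\qed

\end{document}
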